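\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cL}{\mathcal L}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Policies for Irrevocable Assortment Planning Under Uncapacitated Multinomial Logit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with $N$ products serves $T$ customers who follow an uncapacitated multinomial logit (MNL) model with unknown utilities. Chen, Wang and Zhou showed that the optimal regret is $\Theta(\sqrt T)$, whatever the number of products and the size of the utilities. Their policy withdraws and restores the same products many times. We determine the optimal regret when such decisions cannot be undone. A seller who never withdraws a product can still achieve $\Theta(\sqrt T)$. For a seller who withdraws freely but can add products on at most $s$ occasions, the optimal regret is $\Theta(T)$ for $s=0$, $\Theta(T^{2/3})$ for $s=1$, and $\Theta(\sqrt T)$ for every $s\ge2$. For $s=0$ we also find the exact dependence on the catalog: when the utility parameters are at most $B\geq1$, the optimal regret is
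\[
\Theta\Big(\min\Big\{T,\ \sqrt{T\big(B+\log(1+N/\sqrt T)\big)}\Big\}\Big).
\]
All upper and lower bounds match up to universal constants.

\medskip\noindent\textbf{Keywords}: dynamic assortment optimization, multinomial logit model, irrevocable decisions, monotone bandits, minimax regret.
\end{abstract}

\section{Introduction}

In dynamic assortment planning, a seller chooses which products to show to each arriving customer and learns demand from the resulting purchases. Performance is measured by \emph{regret}, the expected revenue lost over $T$ periods against the best assortment. For the multinomial logit (MNL) model without a capacity limit, Chen, Wang and Zhou \cite{CWZ} proved that the optimal regret is $\Theta(\sqrt T)$. This bound involves neither the number of products $N$ nor their utilities. It rests on a fixed-point property. If $F(\theta)$ is the expected revenue from offering all products with revenue at least $\theta$, then the maximum of $F$ solves $F(\theta)=\theta$, and a trisection search can locate the solution.

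The search alternates between two thresholds, so a product can leave and re-enter the assortment with every customer. Many sellers cannot operate in this way. Listing a product may commit the seller to carrying it for the season. Discontinuing one may end a supplier contract, and a relaunch is then a rare event. This leads to our question: \emph{how much freedom to reverse decisions does item-independent learning need?}

We find that the answer depends on the direction of the restriction. Two features of the answer stand out.
\begin{enumerate}
\item Withdrawals are unnecessary. The full guarantee of \cite{CWZ} is attained by a sequence of assortments that only grows. In contrast, requiring monotone actions raises the regret of Lipschitz unimodal bandits to order $T^{3/4}$ \cite{Chen21,JLR21}.
\item Additions are necessary, and exactly two rounds of them are needed to recover $\sqrt T$. With none, the number of products returns to the regret, but only through a logarithm. Under the common assumption that no product is more attractive than the outside option, a seller who only withdraws can achieve $O(\sqrt T)$ if and only if $N=O(\sqrt T)$.
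\end{enumerate}

\subsection{Our results and techniques}

An \emph{expansion} is a period whose assortment contains a product that was absent in the preceding period. A policy is \emph{remove-only} if it makes no expansion, and \emph{add-only} if it never withdraws a product.

\begin{theorem}[informal]\label{thm:informal}
In the worst case over all catalogs and utilities, the optimal regret of add-only policies is $\Theta(\sqrt T)$. The optimal regret of policies with at most $s$ expansions is $\Theta(T)$, $\Theta(T^{2/3})$ and $\Theta(\sqrt T)$ for $s=0$, $s=1$ and $s\ge2$, respectively. With $N\ge2$ products and utility parameters at most $B\ge1$, the optimal regret of remove-only policies is $\Theta(\min\{T,\sqrt{TL}\})$, where
\begin{equation}\label{eq:L}
L:=B+\log(1+N/\sqrt T).
\end{equation}
\end{theorem}

The difficulty for an add-only seller is that $F$ can jump at any point. She must move through thresholds quickly, yet stop within $T^{-1/2}$ of the optimum, and average revenue is too noisy for this purpose. Under the MNL model, however, the gap $\theta-F(\theta)$ can close over a short distance only if the newly added products capture most customers. That event can be detected from a constant number of purchases. We let a random walk on these purchases drive the threshold.

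A remove-only seller has a different difficulty. Cheap products crowd out the observations that would justify removing them. She must therefore thin the assortment before she has much evidence, using the fact that a wrong removal costs little when better products sell well. We give a single sequential test that balances these effects. The logarithm in \eqref{eq:L} is the price of finding the overall scale of the utilities, which cannot be seen until some customer leaves without buying.

When expansions are available, the seller can withhold a product while it is being tested, which removes the dependence on $B$. She can also sweep quickly past the optimal threshold and come back, which removes the dependence on $N$. A first sweep with regret of order $m$ locates the optimum to within $m^{-1/2}$, and a second one to within $m^{-1}$. These accuracies give the exponents $2/3$ and $1/2$.

Sec.~\ref{sec:related} reviews earlier work. Secs.~\ref{sec:model} and \ref{sec:potential} set up the model and its basic identities. The three policies are analyzed in Secs.~\ref{sec:add}--\ref{sec:two}, the lower bounds are in Sec.~\ref{sec:lower}, and Sec.~\ref{sec:conclusion} concludes. Technical lemmas are proved in the supplementary material.

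\section{Related work}\label{sec:related}

\subsection{Dynamic assortment planning}

With known MNL parameters, some revenue-ordered assortment is optimal \cite{TvR}. Learning the parameters was studied in \cite{RSS,SZ}. Under a capacity limit $K\le N/4$ and utility parameters at most one, the optimal regret is $\sqrt{NT}$ up to logarithmic factors \cite{AAGZ,CW}. Our analysis uses the division of time into epochs that end with a no-purchase, due to \cite{AAGZ}.

The closest work is \cite{CWZ}, from which we take the model, the fixed-point property and the unrestricted lower bound. Like that paper, we avoid logarithmic factors by tolerating larger failure probabilities when less is at stake, an idea that goes back to the MOSS algorithm \cite{AB}.

Dong, Li, Zhang and Zhou \cite{DLZZ} limit the number of assortment changes, without regard to their direction. In the more general capacitated model they obtain regret $\widetilde O(\sqrt{NT})$ with $O(N\log T)$ item switches. Their ESUCB policy lowers a revenue estimate in geometrically shrinking strides, as do the phases of our add-only policy. In the uncapacitated model our policy has regret $O(\sqrt T)$ and switches each item at most once. Incremental assortments \cite{DTW} and permanent product retirement \cite{EGLS} have been studied as optimization problems with a known choice model. We know of no earlier regret bounds for learning an MNL model under the restrictions in Table~\ref{tab}.

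\begin{table}[h]
\centering
\caption{Optimal worst-case regret for the uncapacitated MNL model. Except in the last row, the number of products and the utilities are arbitrary.}\label{tab}
\smallskip
\begin{tabular}{|lccc|}\hline
Policies & Regret & Upper bound & Lower bound\\\hline
Unrestricted & $\Theta(\sqrt T)$ & \cite{CWZ} & \cite{CWZ}\\
Add-only & $\Theta(\sqrt T)$ & Theorem \ref{thm:add} & \cite{CWZ}\\
Two expansions & $\Theta(\sqrt T)$ & Theorem \ref{thm:two} & \cite{CWZ}\\
One expansion & $\Theta(T^{2/3})$ & Theorem \ref{thm:two} & Theorem \ref{thm:lower1}\\
Remove-only & $\Theta(T)$ & trivial & Theorem \ref{thm:lower0}\\
Remove-only, given $N$ and $B$ & $\Theta(\min\{T,\sqrt{TL}\})$ & Theorem \ref{thm:remove} & Theorem \ref{thm:lower0}\\\hline
\end{tabular}
\end{table}

\subsection{Bandits with monotone actions}

Chen \cite{Chen21} and Jia, Li and Ravi \cite{JLR21} showed that monotone action sequences have optimal regret $\widetilde\Theta(T^{3/4})$ for Lipschitz unimodal rewards. Better rates hold under strong concavity \cite{SGK} and for some parametric demand families \cite{JLR23}. These results do not apply to $F$, which is a step function with up to $N$ unknown steps. Our lower bound for one expansion embeds a posted-price problem, of the kind studied by Kleinberg and Leighton \cite{KL}, in the MNL model.

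\section{Model specification}\label{sec:model}

There are $N$ items with known revenues $1\ge r_1\ge\dots\ge r_N\ge0$ and unknown utility parameters $v_i\ge0$. The no-purchase option has index $0$, with $r_0=0$ and $v_0=1$. Write $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. For $S\subseteq[N]$ let
\[
q(S):=\frac1{1+\sum_{i\in S}v_i},\qquad R(S):=q(S)\sum_{i\in S}r_iv_i,\qquad \theta^*:=\max_S R(S).
\]
In period $t$ the seller offers $S_t$ and observes an outcome $i_t$, equal to $i\in S_t\cup\{0\}$ with probability $v_iq(S_t)$. Policies know $T$ and may be randomized. We call $\theta^*-R(S)$ the \emph{loss} of $S$. The regret is
\[
\reg:=\E\sum_{t=1}^T\big(\theta^*-R(S_t)\big)=\E\sum_{t=1}^T(\theta^*-r_{i_t}).
\]

The first assortment is unrestricted. Period $t\ge2$ is an expansion if $S_t\not\subseteq S_{t-1}$, and a policy is add-only if $S_{t-1}\subseteq S_t$ for all $t\geq 2$. Restrictions must hold almost surely on every instance. Empty assortments are allowed. This is only a convenience, since our policies could offer $\{1\}$ instead and ignore the outcome.

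We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Also $x_+=\max\{x,0\}$ and $\E[X;A]=\E[X\I_A]$. Our policies are described as if they ran forever, and are cut off after period $T$.

\section{The potential function and the value of a single item}\label{sec:potential}

For real $\theta$ let $\cL_\theta:=\{i\in[N]:r_i\ge\theta\}$. The potential function of \cite{CWZ} is $F(\theta):=R(\cL_\theta)$. An irrevocable decision concerns a particular item, so we also need item-level quantities. Define
\begin{gather*}
G(\theta):=\sum_{i=1}^Nv_i(r_i-\theta)_+-\theta,\qquad g_k:=G(r_k),\qquad k^*:=|\cL_{\theta^*}|,\\
W_k:=1+\sum_{i=1}^kv_i,\qquad R_k:=R([k]),\qquad \mu_k:=\frac1{W_{k-1}}-\frac1{W_k}.
\end{gather*}
The next lemma collects elementary facts. The fixed-point and unimodality statements are from \cite{CWZ}.

\begin{lemma}\label{lem:basic}
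\begin{enumerate}
\item[(a)] $F(\theta)-\theta=q(\cL_\theta)G(\theta)$. The function $G$ vanishes at $\theta^*$ and has slope at most $-1$. In particular $F(\theta)\ge\theta$ for $\theta\le\theta^*$, the sequence $g_k\ge-1$ is nondecreasing, and $g_k>0$ exactly when $k>k^*$.
\item[(b)] $R_{k-1}=r_k+g_k/W_{k-1}$ and $R_k=r_k+g_k/W_k$, so that $R_{k-1}-R_k=\mu_kg_k$. Hence $R_k$ is nondecreasing up to $R_{k^*}=\theta^*$, $F$ is nonincreasing on $[\theta^*,\infty)$, and $\sum_{k>k^*}\mu_k(1+g_k)\le2$.
\item[(c)] For $\theta\in[\theta^*,1]$, both $\theta^*-F(\theta)$ and $\theta-\theta^*$ are at most $q(\cL_\theta)$.
\end{enumerate}
\end{lemma}

\section{An add-only policy and its regret analysis}\label{sec:add}

The policy lowers a threshold in phases. Each phase aims to shrink a bound on the gap $D(\theta):=\theta-F(\theta)$ by a constant factor. Put
\[
\eps:=T^{-1/2},\qquad \Delta_j:=(15/16)^j,\qquad K_j:=\lfloor\Delta_j/(8\eps)\rfloor,\qquad n_j:=\big\lceil\sqrt{K_j}\,\Delta_j^{-2}\big\rceil,
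\]
and let $j_0$ be the first $j\geq0$ with $\Delta_j<8\eps$. For $j<j_0$ we have $\Delta_j/16\le K_j\eps\le\Delta_j/8$.

\begin{algo}[Ratchet]\label{alg:add}
Set $\theta_0=1$. For $j=0,\dots,j_0-1$:
\begin{enumerate}
\item \emph{Hold.} Offer $\cL_{\theta_j}$ for $n_j$ periods, and let $\widehat D_j$ be $\theta_j$ minus the average revenue. If $\widehat D_j<3\Delta_j/4$, set $\theta_{j+1}=\theta_j$ and end the phase.
\item \emph{Descend.} Otherwise start a counter at $0$, and let $U$ denote its running maximum. For $6K_j$ periods, offer the level set with threshold $\theta_j-\eps\min\{U,K_j\}$. Decrease the counter by one when the customer buys an item outside $\cL_{\theta_j}$, and increase it by one after any other outcome. Let $\theta_{j+1}$ be the threshold after the last update.
\end{enumerate}
Offer $\cL_{\theta_{j_0}}$ in all remaining periods.
\end{algo}

\begin{theorem}\label{thm:add}
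Algorithm \ref{alg:add} is add-only and satisfies $\reg\lesssim\sqrt T$ on every instance.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:add}}

Say that phase $j$ \emph{fails} if $|\widehat D_j-D(\theta_j)|>\Delta_j/8$ or $D(\theta_{j+1})>\Delta_{j+1}$. Call its descent \emph{justified} if $D(\theta_j)\ge\Delta_j/2$. A descent in a phase that does not fail is justified.

\begin{lemma}\label{lem:ratchet}
(a) Given that no earlier phase has failed, phase $j$ fails with probability at most $3e^{-\sqrt{K_j}/32}$. (b) Given that a justified descent in phase $j$ reaches a threshold at most $\theta^*$, the expectation of $\theta^*-\theta_{j+1}$ is at most $3\eps/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:add}]
Thresholds never increase, so the policy is add-only. A justified descent starts above $\theta^*$, so at most one of them reaches $\theta^*$. Let $X$ be the distance below $\theta^*$ at which it ends, with $X=0$ if there is none. Then $\E X\le3\eps/2$.

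Suppose no phase before $j$ has failed, where $j\le j_0$. Then $D(\theta_j)\le\Delta_j$ and $\theta_j\ge\theta^*-X$. Whatever happens later, every subsequent threshold $\theta$ lies in $[\theta_j-2\Delta_j,\theta_j]$, because $\sum_{i\ge j}\Delta_i/8=2\Delta_j$. By Lemma \ref{lem:basic}, its loss is at most $\theta_j-F(\theta_j)$ if $\theta\ge\theta^*$, and at most $\theta^*-\theta$ otherwise. In both cases the loss is at most $X+2\Delta_j$. Apply this with $j$ equal to the current phase, or to the first failed phase if that is earlier:
\[
\reg\lesssim T\,\E X+T\Delta_{j_0}+\sum_{j<j_0}\Delta_j(n_j+K_j)+T\sum_{j<j_0}\Delta_je^{-\sqrt{K_j}/32}.
\]
The numbers $K_j\asymp\Delta_j/\eps$ are comparable to a geometric sequence that decreases to order one. Hence $\sum\Delta_jn_j\lesssim\eps^{-1}\sum K_j^{-1/2}\lesssim\eps^{-1}$, $\sum\Delta_jK_j\lesssim\eps^{-1}$, and the last sum is $O(\eps)$. Thus $\reg\lesssim T\eps+\eps^{-1}=2\sqrt T$.
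\end{proof}

\section{A remove-only policy and its regret analysis}\label{sec:remove}

Fix an integer $m\ge1$. Each item $k$ is judged from the outcomes in $\{0,\dots,k-1\}$ observed so far, through the statistics
\[
c_k:=\frac{\#\{t:i_t<k\}}m,\qquad Y_k:=\sum_{t:\,i_t<k}\Big(r_{i_t}-r_k+\frac1m\Big),\qquad \nu:=1+\#\{t:i_t=0\}.
\]
Item $k\ge2$ is \emph{rejected}, permanently, as soon as
\begin{equation}\label{eq:test}
c_k\,(Y_k)_+^2\ \ge\ \nu^{3/2}.
\end{equation}
Item $1$ is never rejected. The ratio $Y_k/\sqrt\nu$ measures the evidence that the better items alone earn at least $r_k-1/m$ per customer. The rule compares it with $(\sqrt\nu/c_k)^{1/2}$, so it asks for little evidence when the better items sell well.

Both $c_k$ and $Y_k$ are nondecreasing in $k$. Therefore the items not yet rejected at the start of period $t$ form a prefix $[k_t]$.

\begin{algo}[Thinning]\label{alg:remove}
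Start with $k_1=N$. In period $t$ offer $[k_t]$, then apply rule \eqref{eq:test}.
\end{algo}

\begin{theorem}\label{thm:remove}
Let $B\ge1$, let $L$ be as in \eqref{eq:L}, and take $m=\lceil\sqrt{T/L}\rceil$. Algorithm \ref{alg:remove} is remove-only, and $\reg\lesssim\min\{T,\sqrt{TL}\}$ whenever all $v_i\le B$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:remove}}

We state the lemmas in a form that also serves Sec.~\ref{sec:two}. The process starts from any $k_1=\bar k$, and only items $k\le\bar k$ are tested. It either always offers $S_t=[k_t]$, or always offers $S_t=[k_t-1]$. For the process run forever, let
\[
k_\infty:=\lim_tk_t,\qquad \tau_k:=\#\{t:k_t\ge k\},\qquad \sigma_k:=\E\sum_{t\le\tau_k}q(S_t).
\]
Thus $\sigma_k$ is the expected number of no-purchases up to the rejection of $k$. The first lemma bounds the damage done by wrong rejections.

\begin{lemma}\label{lem:wrong}
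Let $\Xi:=\theta^*-R_{\min\{k_\infty,k^*\}}$. Then $\E[\Xi;\,k_\infty<\bar k]\lesssim1/m$.
\end{lemma}

The next two lemmas bound the time taken by correct rejections, first in no-purchases and then in periods. Define
\[
\varphi(g,y):=y^{-2/3}(g+y)^{-4/3}+\frac1{1+y},\qquad \Lambda:=\log(1+W_{\bar k}/m).
\]
The function $\varphi$ decreases in both arguments. For $g\in(0,1]$ and $y,z>0$, direct calculation gives
\begin{equation}\label{eq:phi}
\int_0^z\varphi(g,x)\,dx\le\frac3g+\log(1+z),\qquad \int_0^1\varphi(x,y)\,dx\le\frac4y,\qquad \varphi(g,y)\le\frac2{gy}.
\end{equation}

\begin{lemma}\label{lem:sigma}
If $k\le\bar k$ and $0<g\le\min\{g_k,1\}$, then $\sigma_k\lesssim\varphi(g,W_{k-1}/m)$.
\end{lemma}

\begin{lemma}\label{lem:tau}
Let $k^*<k\le\bar k$.
\begin{enumerate}
\item[(a)] If $S_t=[k_t-1]$, then $\E\tau_k\lesssim m(1+1/g_k+\Lambda)$.
\item[(b)] If $S_t=[k_t]$ and all $v_i\le B$, where $B\ge1$, then $\E\tau_k\lesssim m(B+B/g_k+\Lambda)$.
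\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:remove}]
We may assume $L\le T$. By Lemma \ref{lem:basic}(b), the loss of $[k_t]$ is $\sum_{k^*<k\le k_t}\mu_kg_k$ if $k_t\ge k^*$, and at most $\Xi$ otherwise. Also $\Xi=0$ if $k_\infty=N$. Lemmas \ref{lem:basic}(b), \ref{lem:wrong} and \ref{lem:tau}(b) give
\[
\reg\le\sum_{k>k^*}\mu_kg_k\E\tau_k+T\,\E\Xi\lesssim m(B+\Lambda)+T/m.
\]
Since $W_N\le2NB$, we have $\Lambda\le\log(1+N/\sqrt T)+\log(2B\sqrt L)\lesssim L$. The choice of $m$ completes the proof.
\end{proof}

\section{Improved regret with one or two expansions}\label{sec:two}

Lemma \ref{lem:tau}(a) does not involve $B$, because the item under test is withheld. The following subroutine exploits this, and gives up once withholding has cost about $m$.

\begin{algo}[Probation from a threshold $u$, where $0\le u\le1$]\label{alg:prob}
Insert into the catalog a dummy item with revenue $u$ and utility $0$, at position $\bar k=|\cL_u|+1$. Start from $k_1=\bar k$ with fresh statistics. In period $t$ of the subroutine offer $[k_t-1]$, then apply rule \eqref{eq:test}. Stop after the first period $\zeta$ with
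\[
\sum_{t\le\zeta}(r_{k_t}-r_{i_t})\ge m,
\]
and set $\hat\theta=r_{k_\zeta}$. The run is \emph{conclusive} if $k_\zeta<\bar k$, and its output is then $[k_\zeta]$.
\end{algo}

The dummy item changes neither $G$ nor $\theta^*$ and is never offered. The first assortment is $\cL_u$, and an inconclusive run has $\hat\theta=u$. To keep $\Lambda$ small, we precede probation by a fast sweep.

\begin{algo}[Round with thresholds $0\le u_1\le\dots\le u_n\le1$ and look-back $h$]\label{alg:round}
\leavevmode
\begin{enumerate}
\item Offer $\cL_{u_1},\cL_{u_2},\dots$ for one period each, until a no-purchase occurs or the list ends. Let $J$ be the last index used.
\item If a no-purchase occurred, run probation from $u_J$. If that run is conclusive, so is the round, with the same $\hat\theta$ and the same output.
\item In all other cases the round is inconclusive. It has $\hat\theta=u_J$ and outputs $\cL_{u_{J-h}}$, where $u_j:=0$ for $j\le0$.
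\end{enumerate}
\end{algo}

No expansion occurs within a round. Let $m$ be a perfect square. The \emph{first round} has $n=m$, $u_j=j/m$ and $h=\sqrt m$. If it ends inconclusively with value $\hat\theta_1$, the \emph{second round} has $n=m^{3/2}$, $h=m$ and
\begin{equation}\label{eq:u}
u_j=\big(\hat\theta_1+w-w\sqrt{n/j}\big)_+,\qquad w:=m^{-1/2}.
\end{equation}
This sweep slows down as it approaches $\hat\theta_1$.

Policy $\pi_1$ runs the first round and then offers its output forever. Policy $\pi_2$ does the same if the first round is conclusive. Otherwise it runs the second round and then offers that output forever. So $\pi_s$ makes at most $s$ expansions.

\begin{theorem}\label{thm:two}
On every instance, $\pi_1$ with $m=\lceil T^{1/3}\rceil^2$ has $\reg\lesssim T^{2/3}$, and $\pi_2$ with $m=\lceil T^{1/4}\rceil^2$ has $\reg\lesssim\sqrt T$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:two}}

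Probabilities and expectations that involve the result of a run are restricted to the event that the run takes place and ends. Recall that probation from $u$ has $\Lambda=\log(1+1/(mq(\cL_u)))$.

\begin{lemma}\label{lem:prob}
Probation from $u$ has the following properties.
\begin{enumerate}
\item[(a)] The regret incurred while it runs is $\lesssim m\,(1+(\theta^*-u)_+\Lambda)$.
\item[(b)] $\Pr[\hat\theta\le\theta^*-x]\le e^{-mx/3}$ for all $x>0$.
\item[(c)] $\E[\theta^*-R_{k_\zeta};\ \text{conclusive}]\lesssim1/m$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sweep}
In any round:
\begin{enumerate}
\item[(a)] The regret of the sweep is at most $1+\sum_{j=1}^n(\theta^*-u_j)_+$.
\item[(b)] $\E[\Lambda;\ \text{probation is entered and }J\le j]\lesssim\log(2+j/m)$ for all $j\geq 1$.
\item[(c)] $\E[\theta^*-F(u_{J-h});\ u_{J-h}>\theta^*]\le1/h$.
\end{enumerate}
In the first round, moreover, $\Pr[u_J>\theta^*+x]\le2e^{-mx^2/4}$ for all $x>0$.
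\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Lemmas \ref{lem:basic}(a), \ref{lem:prob}(c) and \ref{lem:sweep}(c), the expected loss of the output of a round is at most
\begin{equation}\label{eq:output}
O(1/m)+1/h+\E[(\theta^*-u_{J-h})_+;\ \text{inconclusive}].
\end{equation}

\emph{First round.} Its regret is $O(m)$, by Lemmas \ref{lem:prob}(a) and \ref{lem:sweep}(a,b). If probation is not entered then $\hat\theta_1=1$. Hence Lemma \ref{lem:prob}(b) gives $\Pr[\hat\theta_1\le\theta^*-x]\le e^{-mx/3}$, and $\E(\theta^*-\hat\theta_1)_+\le3/m$. In an inconclusive round $u_{J-h}\ge\hat\theta_1-h/m$, so \eqref{eq:output} is $O(m^{-1/2})$. Therefore $\pi_1$ has $\reg\lesssim m+T/\sqrt m\lesssim T^{2/3}$.

\emph{Regret of the second round.} The sweep costs at most $1+n\,\E(\theta^*-\hat\theta_1)_++2wn\lesssim m$. For probation we must bound $\E[(\theta^*-u_J)_+\Lambda]$. By Lemma \ref{lem:sweep}(b), the event $J\le m$ contributes $O(1)$. If $J>m$, then $(\theta^*-u_J)_+\le(\theta^*-\hat\theta_1)_++m^{-1/4}$. Applying Lemma \ref{lem:sweep}(b) conditionally on the first round, this event contributes $O(m^{-1/4}\log(2+\sqrt m))=O(1)$. So the second round has regret $O(m)$.

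\emph{Output of the second round.} Its value $\hat\theta_2$ either comes from probation or equals $u_n=\hat\theta_1$. Hence $\Pr[\hat\theta_2\le\theta^*-x]\le2e^{-mx/3}$. On the event that the round is inconclusive, put
\[
a:=\min\{\theta^*,\hat\theta_2\},\qquad V:=1+(\hat\theta_1-a)/w\ge1.
\]
We have $\hat\theta_1-a\le(\hat\theta_1-\theta^*)_++(\theta^*-\hat\theta_2)_+$. The tail bound just given and the last part of Lemma \ref{lem:sweep} then show that $\E V^4\lesssim1$. We claim that
\begin{equation}\label{eq:span}
a-u_{J-h}\le4V^4/m.
\end{equation}
Assume $a>0$, extend \eqref{eq:u} to real indices, and let $z=n/V^2$. Then $u_z=a\le u_J$, so $z\le J$. If $z<2h$, then $V^2>\sqrt m/2$ and the right side of \eqref{eq:span} exceeds one. If $z\ge2h$, the slope of $j\mapsto u_j$ on $[z-h,z]$ is at most $\frac12w\sqrt n(z/2)^{-3/2}=\sqrt2wV^3/n$. It follows that $a-u_{J-h}\le u_z-u_{z-h}\le\sqrt2V^3/m$, which proves \eqref{eq:span}.

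Since $\theta^*-a=(\theta^*-\hat\theta_2)_+$, the quantity \eqref{eq:output} is $O(1/m)$ for the second round. Policy $\pi_2$ uses the first output only if it is conclusive, and Lemma \ref{lem:prob}(c) covers that case. Hence $\reg\lesssim m+T/m\lesssim\sqrt T$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

By \cite{CWZ}, for $N\ge2$ there are revenues for which every policy has worst-case regret $\Omega(\sqrt T)$. So Algorithm \ref{alg:add} and $\pi_2$ are optimal. The next two theorems cover the other cases. They apply to all policies, including randomized ones and those whose assortments are not revenue-ordered.

\begin{theorem}\label{thm:lower0}
For all $T\geq1$, $N\ge2$ and $B\ge1$ there are revenues such that every remove-only policy has $\sup_{v\in[0,B]^N}\reg\gtrsim\min\{T,\sqrt{TL}\}$.
\end{theorem}

\begin{theorem}\label{thm:lower1}
For $N=2\lceil T^{1/3}\rceil$ there are revenues such that every policy with at most one expansion has $\sup_{v\geq 0}\reg\gtrsim T^{2/3}$.
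\end{theorem}

Taking $B=T$ in Theorem \ref{thm:lower0} gives the linear bound in Theorem \ref{thm:informal}.

\subsection{Proof of Theorem \ref{thm:lower0}}

It suffices to treat the two terms of $L$ separately.

\paragraph{One attractive item.} Let $r_1=1$, $r_2=1/2$ and $v_2=B$, and give any further items revenue and utility zero. Under $P_\pm$ let $v_1=1\pm\Delta$, where $\Delta=\frac16\min\{1,\sqrt{B/T}\}$. Then
\[
R(\{1\})=\frac12\pm\frac{\Delta}{2(2\pm\Delta)},\qquad R(\{1,2\})=\frac12\pm\frac{\Delta}{2(2\pm\Delta+B)},
\]
and dropping item $1$ never raises revenue. So a period with item $2$ loses at least $\Delta/24$ under $P_+$, and a period without it loses at least $\Delta/24$ under $P_-$.

When $\{2\}$ is offered, the two outcome laws agree. When $\{1,2\}$ is offered, item $1$ is chosen with probability $p_\pm=(1\pm\Delta)/(2\pm\Delta+B)$, and the laws agree conditionally on it not being chosen. Their Kullback--Leibler divergence is therefore at most
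\[
\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{4\Delta^2/(1+B)^2}{2/(9(1+B))}\le\frac1{2T}.
\]
The event $A=\{2\in S_{\lceil T/2\rceil}\}$ is determined by the policy's random seed and the outcomes observed while item $2$ is offered. The chain rule and Pinsker's inequality give $P_+[A]+P_-[A^c]\ge1/2$. Item $2$ is present for at least $T/2$ periods on $A$, and absent for at least $T/2$ periods on $A^c$. Hence one of the two instances has $\reg\gtrsim T\Delta\gtrsim\min\{T,\sqrt{TB}\}$.

\paragraph{An unknown scale.} Let $\ell=\min\{\lfloor\log_2(N/\sqrt T)\rfloor-7,\ \lfloor T/16\rfloor\}$. If $\ell<1$, the first part already proves the theorem. Otherwise it suffices to show $\reg\gtrsim\sqrt{T\ell}$. Put $t_0=\lceil\sqrt{T\ell}\rceil$, so that $\ell\le t_0\le T/2$.

Let $r_1=1$ and $r_2=\dots=r_N=1/4$. Under $P_\rho$, for $\rho\in(0,1]$, all utilities equal $\rho$. Then
\begin{equation}\label{eq:rho}
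R(S)=\frac14-\frac{1-3\rho\,\I[1\in S]}{4(1+\rho|S|)}.
\end{equation}
Let $Q$ be the auxiliary law under which each customer buys a uniformly random item of $S_t$ whenever $S_t\ne\emptyset$. Since $Q\ll P_1$, the sizes $M_t=|S_t|$ are nonincreasing under $Q$ too. Let $H_t=\sum_{s\le t}1/M_s\in[0,\infty]$. On a history of $t-1$ purchases with $H_{t-1}<\rho$, the likelihood ratio of $P_\rho$ to $Q$ is
\begin{equation}\label{eq:lr}
\prod_{s<t}\Big(1+\frac1{\rho M_s}\Big)^{-1}\ge e^{-1}.
\end{equation}
Such a history, together with the seed, determines $S_t$.

Let $A=\{H_{t_0}\ge1\}$. Suppose first that $Q[A]\le1/2$. By \eqref{eq:lr}, $P_1[A^c]\ge1/(2e)$. On $A^c$ the first $t_0$ assortments have at least two items. Under $P_1$ they earn at most $5/12$, while $\{1\}$ earns $1/2$. So $\reg\gtrsim t_0$ under $P_1$.

Now suppose $Q[A]>1/2$. For $1\le j\le\ell+1$ let $\rho_j=2^{-j-2}$ and $t_j=\min\{t:H_t\ge\rho_j\}$. On $A$ we have $t_{\ell+1}\le\dots\le t_1\le t_0$. The terms $1/M_s$ with $t_{j+1}\le s\le t_j$ sum to at least $\rho_j/2$, and the last is the largest. Hence
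\[
\rho_jM_{t_j}\le2(t_j-t_{j+1}+1)\qquad(j\le\ell).
\]
So the average of $1+\rho_jM_{t_j}$ over $j\le\ell$ is at most $5t_0/\ell$. Define
\[
X_j:=\frac1{1+\rho_jM_{t_j}}-\frac1{1+\rho_jN}\ge0.
\]
For $j\le\ell$ we have $\rho_jN\ge32\sqrt T$. By Jensen's inequality, on $A$,
\[
\frac1\ell\sum_{j\le\ell}X_j\ge\frac{\ell}{5t_0}-\frac1{32\sqrt T}\ge\frac1{20}\sqrt{\ell/T}.
\]
Under $P_{\rho_j}$, Eq.~\eqref{eq:rho} shows that every period from $t_j$ onward loses at least $X_j/8$ against the full assortment. By \eqref{eq:lr}, the regret under $P_{\rho_j}$ is at least
\[
\frac T{16}\E_{P_{\rho_j}}[X_j;\,t_j\le t_0]\ge\frac T{16e}\E_Q[X_j;A].
\]
Averaging over $j\le\ell$ gives an instance with $\reg\gtrsim\sqrt{T\ell}$. \qed

\subsection{Proof of Theorem \ref{thm:lower1}}

Bounded $T$ is covered by the lower bound of \cite{CWZ}, so let $T$ be large. Put $K=\lceil T^{1/3}\rceil$, $\eps=1/(4K)$ and $t_0=\lfloor K^2/8\rfloor\le T/4$. In this proof items are numbered by \emph{increasing} revenue: $r_i=1/2+i\eps$ for $1\le i\le2K$.

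Under $P_j$ let $v_i=\Gamma^{j-i+1}$ for $i\le j$ and $v_i=0$ for $i>j$. The instance $P'_j$ is the same except that $v_j=K-1$. We may work in the limit $\Gamma\to\infty$. Indeed, regret is continuous in the choice probabilities, and every history that is possible in the limit is possible for finite $\Gamma$.

Let $b=\min S$, with $\min\emptyset=\infty$. In the limit, a customer under $P_j$ buys item $b$ if $b\le j$, and nothing otherwise. Under $P'_j$ she does the same, except that when $b=j$ she leaves with probability $1/K$. Therefore:
\begin{itemize}
\item under $P_j$, every assortment with $b\ne j$ loses at least $\eps$;
\item under $P'_j$ with $j\ge2$, every assortment with $b\ge j$ loses at least $\eps$, since $r_j(1-1/K)\le r_{j-1}-\eps$.
\end{itemize}

Fix the policy's seed, and let $b_1,b_2,\dots$ be its deterministic path under $P_{2K}$. If $b_t\le K$ for all $t\le t_0$, then $\reg(P_{2K})\ge t_0/4$. Otherwise, for $2\le j\le K$ let $a_j\le t_0$ be the first period with $b_t>j$, and let $n_j=\#\{t<a_j:b_t=j\}$. Note that $\sum_jn_j\le t_0$. Under $P_j$ the policy offers the same assortments through period $a_j$. There are two cases.

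If the path under $P_j$ has $b\neq j$ throughout $[a_j,T/2]$, then $\reg(P_j)\ge\eps T/4$. If not, let $t'$ be the first period in this interval with $b=j$. Since $b$ has decreased, the expansion has been used by period $t'$. So $b\ge j$ from then on, whatever is observed. Under $P'_j$ the same history up to $t'$ occurs with probability $(1-1/K)^{n_j}\ge1-n_j/K$. In both cases,
\[
\reg(P_j)+\reg(P'_j)\ge(1-n_j/K)\,\eps T/4.
\]
The average of $n_j/K$ over $2\le j\le K$ is at most $1/4$. Thus, for almost every seed,
\[
\reg(P_{2K})+\frac1{K-1}\sum_{j=2}^K\big(\reg(P_j)+\reg(P'_j)\big)\ge\min\Big\{\frac{t_0}4,\frac{3\eps T}{16}\Big\}\gtrsim T^{2/3}.
\]
Taking the expectation over the seed completes the proof. \qed

\section{Conclusion and future directions}\label{sec:conclusion}

Item-independent $\sqrt T$ regret needs very little reversibility. A seller can attain it without ever withdrawing a product, or with only two expansions, and fewer than two expansions do not suffice.

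Some questions remain. Theorem \ref{thm:lower1} uses large utilities, and we have not determined how the regret with one expansion depends on $N$ and $B$. Our policies also use the horizon $T$. Restarting is not available when decisions are irrevocable, so the cost of an unknown horizon is a separate problem.

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proof of the lemma in Sec.~\ref{sec:potential}}

(a) For every $S$ we have $(R(S)-\theta)/q(S)=\sum_{i\in S}v_i(r_i-\theta)-\theta$. The maximum of the right side is $G(\theta)$, attained at $\cL_\theta$. At $\theta=\theta^*$ the maximum of the left side is $0$. The remaining claims follow from the definition of $G$.

(b) At $\theta=r_k$ the maximum is attained by both $[k-1]$ and $[k]$, which gives the identities. The monotonicity claims follow from the signs of the $g_k$, and $R_{k^*}=F(\theta^*)=\theta^*$ by (a). Finally, $\sum_k\mu_k\le1$ and $\sum_{k>k^*}\mu_kg_k=\theta^*-R_N\le1$.

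(c) With $q=q(\cL_\theta)$ we have $\theta^*\ge F(\theta)\ge\theta(1-q)\ge\theta-q\ge\theta^*-q$. \qed

\section{Proof of the lemma in Sec.~\ref{sec:add}}

Consider a justified descent in phase $j$ and a threshold $\theta=\theta_j-x$ with $0\le x\le\Delta_j/8$. Let $p(\theta)$ be the probability that a customer offered $\cL_\theta$ buys an item outside $\cL_{\theta_j}$. It is nondecreasing in $x$. Given that she does not, her choice has the same law as under $\cL_{\theta_j}$. Hence $F(\theta)=(1-p(\theta))F(\theta_j)+p(\theta)\bar r$ for some $\bar r\in[\theta,\theta_j]$, and
\begin{equation}\label{eq:gap}
(1-p(\theta))D(\theta_j)-x\ \le\ D(\theta)\ \le\ (1-p(\theta))(D(\theta_j)-x).
\end{equation}

(a) No earlier phase has failed, so $D(\theta_j)\le\Delta_j$. By Hoeffding's inequality, $|\widehat D_j-D(\theta_j)|>\Delta_j/8$ has probability at most $2e^{-\sqrt{K_j}/32}$. Suppose this does not happen. If there is no descent, then $D(\theta_{j+1})\le7\Delta_j/8\le\Delta_{j+1}$.

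If there is a descent, it is justified. By \eqref{eq:gap}, $D(\theta_{j+1})>\Delta_{j+1}$ then forces both $p(\theta_{j+1})<1/3$ and $\theta_j-\theta_{j+1}<\Delta_j/16\le K_j\eps$. The second condition means that the counter never reached $K_j$, so it made more than $5K_j/2$ downward steps. The first means that the conditional probabilities of a downward step sum to at most $2K_j$. By the Azuma--Hoeffding inequality, this has probability at most $\exp(-2(K_j/2)^2/(6K_j))=e^{-K_j/12}$.

(b) If $\theta\le\theta^*$ then $D(\theta)\le0$, and \eqref{eq:gap} gives $1-p(\theta)\le x/D(\theta_j)\le1/4$. To leave such a threshold, the counter must exceed its running maximum. By the gambler's ruin formula this has probability at most $1/3$. The first such threshold is within $\eps$ of $\theta^*$. The expected final distance is therefore at most $\eps\sum_{i\ge0}3^{-i}=3\eps/2$. \qed

\section{Proofs of the lemmas in Sec.~\ref{sec:remove}}

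\subsection{Reduction to a single test}

Generate the choices from one i.i.d.\ stream of symbols in $\{0,\dots,N\}$, with probabilities proportional to $v_i$. Customer $t$ reads the stream until she meets a symbol in $S_t\cup\{0\}$, and chooses it. This produces the MNL law. Until item $k$ is rejected we have $[k-1]\subseteq S_t$, so no symbol below $k$ is skipped. The test of $k$ depends on these symbols alone. So the probability that $k$ is rejected, and the value of $\sigma_k$, are the same as if the test were fed i.i.d.\ outcomes of the assortment $[k-1]$. We work with such a sequence in the next two proofs.

Write $W=W_{k-1}$, $y=W/m$, and $a_i=r_i-r_k+1/m\in[0,2]$ for $1\le i<k$. Then
\[
A:=\sum_{1\le i<k}v_ia_i=g_k+y+r_k-1/m.
\]
Divide the outcomes into epochs, each ending with a no-purchase. Let $c(j)$ and $Y(j)$ be the values of $c_k$ and $Y_k$ after $j$ epochs. Both are random walks. The length of an epoch is geometric with mean $W$, so
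\[
\E c(1)=y,\qquad \E c(1)^2\le2y^2,\qquad \|c(j)\|_4\lesssim jy.
\]
Moreover $Y(1)=P+1/m-r_k$, where $P\ge0$ is the sum of the $a_i$ over the purchases in the epoch. Summing a geometric series gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda P}=\Big(1-\sum_{1\le i<k}v_i(e^{\lambda a_i}-1)\Big)^{-1}
\end{equation}
whenever the expression in parentheses is positive. In particular $\E P=A$, $\E P^2\le2A+2A^2$ and $\E Y(1)=g_k+y$.

\subsection{Proof of Lemma \ref{lem:wrong}}

We first show that if $\gamma:=-g_k>0$, then
\begin{equation}\label{eq:false}
\Pr[k\text{ is ever rejected}]\lesssim(y/\gamma)^2.
\end{equation}
We may assume $y\le\gamma/2$. Then $A\le1$, and recall that $\gamma\le1$. For $0<\lambda\le1/4$, the sum in \eqref{eq:mgf} is at most $\lambda A(1+2\lambda)\le3\lambda/2$. Using $-\log(1-x)\le x+x^2$ on $[0,1/2]$, we obtain
\[
\log\E e^{\lambda Y(1)}\le\lambda(g_k+y)+5\lambda^2\le-\lambda\gamma/2+5\lambda^2.
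\]
For $I=1,2,4,\dots$ let $\lambda_I=\max\{\gamma,I^{-1/2}\}/10$ and $M_I=1+\max_{0\le j\le2I}Y(j)$. At $\lambda=\lambda_I$ the last bound is at most $1/(20I)$. The maximal inequality for nonnegative supermartingales gives $\Pr[M_I\ge1+z]\le e^{1/10-\lambda_Iz}$. Hence $\|M_I\|_8\lesssim\min\{\gamma^{-1},\sqrt I\}$.

While $\nu=j$ we have $c_k\le c(j)$ and $Y_k\le Y(j)+1$. A rejection with $I\le\nu<2I$ therefore requires $c(2I)M_I^2\ge I^{3/2}$. By the Markov and Cauchy--Schwarz inequalities, this has probability at most
\[
I^{-3}\,\|c(2I)\|_4^2\,\|M_I\|_8^4\lesssim y^2\min\{I,\ \gamma^{-4}/I\}.
\]
Summing over $I$ proves \eqref{eq:false}.

For $k\le k^*$ put $\delta_k=r_k-R_{k-1}=-g_k/W_{k-1}$. Then $\theta^*-R_{k-1}\le\delta_k$, and the bound in \eqref{eq:false} is $(m\delta_k)^{-2}$. Fix $x>0$. If $\Xi>x$ and $k_\infty<\bar k$, then $k_\infty+1\le\min\{k^*,\bar k\}$ and $\delta_{k_\infty+1}>x$. So the largest $k\le\min\{k^*,\bar k\}$ with $\delta_k>x$ exists and is rejected. This index is deterministic, and therefore
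\[
\Pr[\Xi>x,\ k_\infty<\bar k]\lesssim\min\{1,(mx)^{-2}\}.
\]
Integrating over $x$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:sigma}}

\emph{Case $y\ge4$.} We always have $Y_k\ge c_k-\nu$, so $k$ is rejected by the time $c_k\ge2\nu$. The walk $c_k-2\nu$ starts at $-2$. Each outcome raises it by at most one, and its drift is $1/m-2/W\ge1/(2m)$. By Wald's identity it becomes nonnegative after at most $6m$ outcomes in expectation. Each outcome is a no-purchase with probability $1/W$, so $\sigma_k\le6/y\lesssim1/(1+y)$.

\emph{Case $y<4$.} Put $\eta=g+y\le5$, $H=g_k+y\ge\eta$, and $j_*=y^{-2/3}\eta^{-4/3}\ge\eta^{-2}$. We use Maurer's inequality \cite{Maurer}: for i.i.d.\ nonnegative $X_i$ and $z>0$,
\[
\Pr\Big[\sum_{i\le j}X_i\le j(\E X_1-z)\Big]\le\exp\Big(-\frac{jz^2}{2\E X_1^2}\Big).
\]
Apply it to $c(1)$, and to $Y(1)+1\ge0$, whose second moment is $O((1+H)^2)$. Since $H/(1+H)\ge\eta/6$, there is a universal $\kappa>0$ such that, with probability at least $1-2e^{-\kappa j\eta^2}$, both $c(j)\ge jy/2$ and $Y(j)\ge jH/2$. For $j\ge8j_*$ these inequalities imply
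\[
c(j)Y(j)_+^2\ge j^3y\eta^2/8\ge(2j)^{3/2}\ge(j+1)^{3/2},
\]
so $k$ is rejected by the end of epoch $j$. Summing the tail probabilities gives $\sigma_k\lesssim1+j_*+\eta^{-2}\lesssim j_*$. \qed

\subsection{Proof of Lemma \ref{lem:tau}}

Let $g=\min\{g_k,1\}$ and $f(x)=\varphi(g,x/m)$, a decreasing function. Since $g_j\ge g_k$ for $j\ge k$, Lemma \ref{lem:sigma} gives $\sigma_j\lesssim f(W_{j-1})$ for $k\le j\le\bar k$. We sum the identity $1=q(S_t)(1+\sum_{j\in S_t}v_j)$ over $t\le\tau_k$ and take expectations.

(a) Item $j\ge k$ is offered exactly when $t\le\tau_{j+1}$. Hence
\[
\E\tau_k=W_{k-1}\sigma_k+\sum_{j=k}^{\bar k-1}v_j\sigma_{j+1}\lesssim W_{k-1}f(W_{k-1})+\sum_{j=k}^{\bar k}v_jf(W_j)\le\int_0^{W_{\bar k}}f(x)\,dx.
\]
By \eqref{eq:phi} the integral is at most $m(3/g+\Lambda)$, and $1/g\le1+1/g_k$.

(b) Now $\E\tau_k=W_{k-1}\sigma_k+\sum_{j=k}^{\bar k}v_j\sigma_j$, so $f(W_j)$ is replaced by $f(W_{j-1})$ in the sum above. By \eqref{eq:phi}, this adds at most $B\sum_j(f(W_{j-1})-f(W_j))\le Bf(1)\le2Bm/g$. \qed

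\section{Proofs of the lemmas in Sec.~\ref{sec:two}}

\subsection{Proof of Lemma \ref{lem:prob}}

For the analysis, let the process $k_t$ continue after period $\zeta$.

(a) Write $\theta^*-r_{i_t}=(\theta^*-r_{k_t})+(r_{k_t}-r_{i_t})$. While probation runs, the partial sums of the second term are at most $m+1$. It remains to bound $\E\sum_{t\ge1}(\theta^*-r_{k_t})_+$. Put $\gamma=(\theta^*-u)_+$. When $k_t>k^*$, Lemma \ref{lem:basic}(b) gives
\[
\theta^*-r_{k_t}=\sum_{k^*<j<k_t}\mu_jg_j+g_{k_t}q(S_t).
\]
Both terms on the right are nonnegative, and their sum is at most $\gamma$. In particular $\sum_{k^*<j<\bar k}\mu_jg_j\le\gamma$. By Lemmas \ref{lem:basic}(b) and \ref{lem:tau}(a), the first terms have expected total at most
\[
\sum_{k^*<j<\bar k}\mu_jg_j\E\tau_j\lesssim m(1+\gamma\Lambda).
\]
The second term is at most $\min\{g_{k_t},1\}q(S_t)+\gamma\,\I[g_{k_t}>1]$. Let $j(g)$ be the first index $j\le\bar k$ with $g_j>g$. If there is none, read $\sigma_{j(g)}$ and $\tau_{j(g)}$ as zero. By Lemmas \ref{lem:sigma} and \ref{lem:tau}(a) and Eq.~\eqref{eq:phi}, the second terms have expected total at most
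\[
\int_0^1\sigma_{j(g)}\,dg+\gamma\,\E\tau_{j(1)}\lesssim\int_0^1\varphi(g,1/m)\,dg+\gamma m(1+\Lambda)\lesssim m(1+\gamma\Lambda).
\]

(b) We may assume $x\le1$. Consider a period with $r_{k_t}\le\theta^*-x$, so that $g:=g_{k_t}\ge x$. Let $X=r_{i_t}-r_{k_t}\in[-1,1]$ and $q=q(S_t)$. Given the past, $\E X=gq$. Since $X$ can be negative only on a no-purchase, $\E X^2\le\E|X|\le(g+2)q$. For $\lambda=x/3\le g/(g+2)$ it follows that
\[
\E e^{-\lambda X}\le1-\lambda gq+\lambda^2(g+2)q\le1.
\]
So $\exp(\lambda\sum_{s\le t}(r_{k_s}-r_{i_s}))$ is a supermartingale as long as $r_{k_t}\le\theta^*-x$. Because $r_{k_t}$ is nondecreasing, the event $\hat\theta\le\theta^*-x$ requires this supermartingale to reach $e^{\lambda m}$. The maximal inequality gives the claim.

(c) If $k_\zeta\le k^*$, the loss of $[k_\zeta]$ is at most $\Xi$. If $k_\zeta>k^*$, then $R_{k_\zeta}\ge r_{k_\zeta}$ and the loss is at most $\theta^*-\hat\theta$. A conclusive run has $k_\infty<\bar k$. The claim now follows from Lemma \ref{lem:wrong} and part (b). \qed

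\subsection{Proof of Lemma \ref{lem:sweep}}

Let $p_j=q(\cL_{u_j})$, which is nondecreasing in $j$.

(a) A purchase at step $j$ earns at least $u_j$, and the sweep contains at most one no-purchase.

(b) Probation is entered at step $i$ with probability at most $p_i$. So the probability that it is entered with $J\le j$ and $1/p_J>z$ is at most $j/z$. The expectation is therefore at most
\[
\int_0^\infty\min\Big\{1,\frac j{m(e^x-1)}\Big\}dx\lesssim\log(2+j/m).
\]

(c) If $u_{J-h}>\theta^*$, then $J>h$ and the loss is at most $p_{J-h}$ by Lemma \ref{lem:basic}(c). The event $\{J>h,\ p_{J-h}>x\}$ requires a purchase at each of the first $h$ steps with $p_j>x$. Its probability is at most $(1-x)^h$, and integrating over $x\in[0,1]$ gives the claim.

For the last statement we may assume $\theta^*+x<1$. The event $u_J>\theta^*+x$ requires a purchase at every threshold $j/m$ in $[\theta^*+x/2,\theta^*+x]$. There are at least $mx/2-1$ of these, and each has $p_j\ge x/2$ by Lemma \ref{lem:basic}(c). The probability is at most $e^{x/2-mx^2/4}\le2e^{-mx^2/4}$. \qed

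\end{document}
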